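# Universality and Complexity of the Non-Permutability of β- and δ⁺-Steps in γ-Free Sequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth showed by an example that a β-step and a liberalized δ⁺-step need not be permutable. We determine how bad this can get for cut-free proofs of classical γ-free sequents. These are what remains of a proof of ∃x̄.M at γ-multiplicity 1, for γ-free M, once the closing substitution is known. Every set of orders of n β-steps is the set of successful orders of some sequent, and the exchanges possible between neighbouring orders can be prescribed as well. Deciding whether a sequent has a δ⁺-proof is Σ₂ᵖ-complete, even when a δ⁺⁺-proof is supplied. So is deciding whether a given β-step of a given proof can precede the δ⁺-step directly above it. Equivalence of δ⁺-proofs under local permutations is PSPACE-complete, and reversing two consecutive β-steps may take exponentially many permutations.

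## 1 Motivation

A proof attempt may contain all the right instances and still fail because its case splits come in the wrong order. Wirth [14] found this in the proof that limits commute with sums: at γ-multiplicity 1, a β-step taken before a certain δ⁺-step cannot be completed to a proof. Here α, β, γ, δ are Smullyan's classes of rules [12], and δ⁺ is the liberalized δ-rule of Hähnle and Schmitt [7].

In that example the damage is mild. A good order exists, and a few precedence constraints describe it [14, §5.1]. Wirth suggests that a matrix proof might supply the order afterwards [14, §7.4]. He also reports the lack of a satisfactory notion of permutability for distant steps [14, Note 3].

We show that the general situation is far worse, already for γ-free sequents:

- The successful orders can form any set, and the local permutations between them any subgraph of the permutohedron (Theorem 9).
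- The existence of a successful order is Σ₂ᵖ-complete. So is the permutability of one β-step with one δ⁺-step in a given proof (Theorem 10).
- Reachability of one proof from another by local permutations is PSPACE-complete (Theorem 11), and shortest routes can be exponentially long (Theorem 12).

All lower bounds come from one monadic example, constructed in §4 and discussed in §5. The complexity bounds are proved in §6.

## 2 Introduction to Sequencing and Permuting

**Sequencing** means arranging the steps of a matrix proof into a sequent proof. For the non-liberalized δ-rule, Kreitz and Schmitt [10] give a uniform procedure. A δ⁺-variable, however, may be used outside the subtree that introduces it, while only one step may introduce it. A β-step taken before this step therefore has to award it to one of its two branches. The δ⁺⁺-rule [3] removes this competition by allowing the variable to be introduced again.

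The same distinction separates the calculi LK⁺ and LK⁺⁺ of Aguilera and Baaz [1]. Baaz and Gamsakhurdia [2, Theorem 8] translate LK⁺⁺ into LK⁺, and Bonichon and Hermant [4] translate δ⁺-tableaux into ordinary sequent proofs. Both translations copy subproofs together with their γ-steps. Neither decides whether reordering alone would suffice.

**Permuting** means exchanging adjacent steps of a finished proof, as in Kleene [9]. For the ordinary classical calculus, expansion proofs abstract from such exchanges [5]. The closest precedent for Theorem 11 is the result of Heijltjes and Houston [8] that permutation equivalence is PSPACE-complete in multiplicative linear logic with units. From them we take the idea of treating proof equivalence as a reconfiguration problem, and the conclusion about canonical forms. Their proof rests on the splitting of linear contexts, whereas our β-rule copies its context. The reconfiguration problem we reduce from is that of Gopalan, Kolaitis, Maneva and Papadimitriou [6].

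## 3 Background Required for the Example

### 3.1 Inference Rules

Formulas are in negation normal form, without equality. A *sequent* is a disjunctive list of formulas. It is *γ-free* if it contains no ∃, and *valid* if it holds in all structures under all assignments. Trees have a γ-free root and grow downwards by the following rules.

| Rule | Parent | Children |
|---|---|---|
| α | A∨B, Δ | A, B, Δ |
| β | A∧B, Δ | left: A, Δ; right: B, Δ |
| δ | ∀y.A, Δ | A{y↦c}, Δ |

The δ-step *introduces* the free variable c. We require:

- **(N)** No variable is introduced by two steps of the tree.
- **(V)** The relation "d is free in the principal formula of the step introducing c" is acyclic.

A leaf is *closed* if it contains complementary literals. A *δ⁺-proof*, or simply *proof*, is a tree satisfying (N) and (V) whose leaves are all closed. In a *δ⁺⁺-proof*, steps with identical principal formulas are exempt from (N).

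This is the δ⁺-calculus of [14] after instantiation. Let M be γ-free. A proof of the sentence ∃x̄.M at γ-multiplicity 1 starts with its γ-steps. After the closing substitution σ is applied, the rest is a proof of Mσ in our sense. Conversely, the steps of a proof of Mσ can be done on M, with σ applied last. Condition (N) says that δ⁺-variables are new, and (V) is the acyclicity of the variable-condition.

A δ-step is *active* if its variable is free in the root, and *idle* otherwise. By (N), the variable of an idle step occurs only below that step, and we ignore its name. A step is thus specified by a subformula occurrence of the root, together with its variable if it is active. A subtree is *idle* if it has no active step.

### 3.2 Permutations

Write X(T) or X(T₁,T₂) for a subtree starting with the step X, and • for a leaf. Consider the following replacements at a node whose sequent contains the principal formulas of the displayed steps. The sequents below the node are recomputed from the steps.

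- **(P0)** • ↔ X(•), or • ↔ X(•,•)
- **(P1)** X(Y(T)) ↔ Y(X(T))
- **(P2)** X(Y(T₁,T₂)) ↔ Y(X₁(T₁), X₂(T₂))
- **(P3)** X(Y(T₁₁,T₁₂), Y(T₂₁,T₂₂)) ↔ Y(X(T₁₁,T₂₁), X(T₁₂,T₂₂))

In (P2), X₁ and X₂ have the principal formula of X. If X is active, one of them is X and the other is idle. Otherwise neither is active.

A *permutation* is a replacement that turns a proof into a proof. Two proofs are *equivalent* if a sequence of permutations connects them.

The replacements (P1)–(P3) keep all leaves closed, except possibly (P2) from left to right with X active. Indeed, in the other cases the leaves change at most by substituting a variable for an idle one. The exception is Wirth's non-permutability. From left to right, (P0) also keeps the leaves closed.

### 3.3 Steps That Can Be Moved

**Lemma 1.**

(a) A leaf can be expanded to a closed idle subtree iff its sequent is valid. This property is in coNP.

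(b) Attaching or removing idle subtrees does not affect (V).

(c) Two proofs that differ only in an idle subtree are equivalent.

*Proof.* (a) Every child of a valid sequent is valid. For steps that are not active, validity of all children also implies validity of the parent. A sequent of literals is valid iff it is closed. So the sequent is valid iff a complete idle expansion is closed, and one open branch certifies invalidity.

(b) A variable introduced in an idle subtree has (V)-edges only to variables introduced further down in that subtree. Hence it lies on no cycle.

(c) Let F be a non-literal formula at the root of a closed idle subtree. We can bring a step on F to the front, by induction on the subtree. At a leaf, use (P0). If the first step is on another formula, bring a step on F to the front in each child, and then apply (P1), (P2) or (P3).

Given two closed idle subtrees for one sequent, do this for the same F in both, and conclude by induction on the number of connectives and quantifiers in the sequent. If there is no such F, both subtrees are leaves. ∎

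**Lemma 2 (Lifting).** Suppose that no ∀-subformula of the root has a free variable. Let F be a formula at a node ν of a proof. In each of the following cases, permutations within the subtree at ν bring a step on F to ν, without changing the set of active steps in this subtree.

(a) F is a disjunction.

(b) F is a ∀-formula, and the subtree has at most one active step on F. If it has one, this step comes to ν.

(c) F is A∧B, replacing F by A makes the sequent at ν valid, and every step on F in the subtree has an idle left subtree. Then the new step at ν also has an idle left subtree.

Cases (a) and (b) do not use (P3).

*Proof.* Condition (V) holds vacuously. We repeat the induction of Lemma 1(c). In (a) and (b) it needs only (P0), (P1), and (P2) from right to left. In (b), at most one of the two steps merged by (P2) is active.

In (c), the hypotheses pass to the children of a step on another formula. The only critical case is Y(X(T₁,T₂)), where Y is active, X is the step on F, and T₁ is idle. Let Y° be the idle step on the formula of Y.

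The sequent reached from ν through the left side of X and then Y° is valid, so it has a closed idle subtree T₁′. The sequent at the root of T₁ is an instance of this sequent, so the steps of T₁′ close it too. Replace T₁ by T₁′, using Lemma 1(c). Now (P2) gives the closed tree X(Y°(T₁′), Y(T₂)). ∎

## 4 The Example: A Sequent That Tests the Order of Its β-Steps

### 4.1 Explanation and Initialization

Let n ≥ 3. For a, b ∈ {1,…,n}, take distinct variables c_ab, unary predicates P_ab, and nullary predicates g_a. Put

p_ab := P_ab(c_ab),  D_ab := ∀y.¬P_ab(y).

Let **[ab]** denote the active step on D_ab that introduces c_ab. It produces the literal ¬p_ab.

A *test* K is a formula built with ∧ and ∨ from unnegated atoms p_ab with a≠b, and from literals over further nullary *auxiliary* atoms. Our root is the single formula M_K defined below. Iterated connectives are bracketed in any fixed way.

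> L_b := g_b ∨ ⋁_{a≠b} ¬g_a ∨ D_bb ∨ (p_1b ∧ … ∧ p_nb)
>
> R_a := ¬g_a ∨ ⋁_{b≠a} D_ab
>
> B_a := L_a ∧ R_a
>
> G := g_1 ∧ … ∧ g_n
>
> H := G ∧ (G ∧ K)
>
> M_K := B_1 ∨ … ∨ B_n ∨ H

Call the rightmost branch of a tree its *main branch*. The idea is that the side branch containing L_b needs every step [ab]. If B_a is split before B_b, then [ab] can be done on the main branch and shared. Otherwise the side branch uses it up. At the end of the main branch, p_ab is therefore provable only if a came before b. The two copies of G prevent K from being examined earlier.

An *order* is a strict linear order π on {1,…,n}, regarded as the set of pairs (a,b) with a before b. Two orders are *neighbours* if they differ by exchanging two consecutive elements. This defines the *permutohedron graph*.

A set ρ of pairs *forces* K if K is true for all values of the auxiliary atoms when exactly the p_ab with (a,b)∈ρ are true. As the p_ab occur unnegated, supersets of ρ then force K too.

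### 4.2 The Standard Proof

To *break* M_K, L_b or R_a is to decompose it by α-steps into the disjuncts listed above. To *open R_a for J* is to break it and then do [ab] for all b∈J.

For b∉J, the *side tree* S(b,J) consists of the following steps.

1. Break L_b and do [bb].
2. For each a∈J, in increasing order, split B_a. On the left, break L_a, which closes the branch by g_a and ¬g_a. On the right, open R_a for {b} and continue.
3. Split p_1b ∧ … ∧ p_nb completely.

This tree closes any sequent containing L_b, the B_a with a∈J, and the ¬p_ab with a∉J∪{b}.

Given an order π, let J_b be the set of indices after b. The *standard tree* T_π first breaks M_K. Then, for each b in the order π, it splits B_b, attaches S(b,J_b) on the left, and opens R_b for J_b on the right.

Each [ab] occurs once: on the main branch if a is before b, and in S(b,J_b) otherwise. All side trees are closed.

The main branch has now reached a sequent containing H, all ¬g_a, and the ¬p_ab with (a,b)∈π. If π forces K, this sequent is valid. We attach a closed idle *final subtree*, and T_π becomes a proof.

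Outside the final subtree, T_π has O(n³) steps. Suppose the available p_ab make K true even with all auxiliary literals counted as false. Then O(n+|K|) steps suffice for the final subtree: split each conjunction and follow a true disjunct of each disjunction.

### 4.3 What a β-Step Uses Up

We now consider arbitrary proofs of M_K. Given truth values for the atoms, evaluate formulas propositionally, counting every D_ab as false. Call a node *false* if all its formulas are false.

A false node is not a closed leaf. It has a false child unless its step is a δ-step producing a true literal. Hence:

> (∗) In a proof, the subtree at any false node contains a δ-step that is applied at a false node and produces a true literal.

Let v_ab make g_b and p_ab false and all other atoms true. Under v_ab, the formulas L_b and G are false, and so is R_k for every k≠b. Thus all B_k, G∧K, H and M_K are false. The only δ-step producing a true literal is [ab]. By (∗) and (N) we obtain:

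**Lemma 3.** In every proof of M_K, the step [ab] occurs exactly once, at a v_ab-false node. It lies in the subtree at every v_ab-false node. There are no active steps besides the [ab].

**Lemma 4.** Let T be a proof of M_K.

(a) The first n β-steps of the main branch split B_1,…,B_n in some order π(T). We call them the *main steps*.

(b) If a=b or b is before a in π(T), then [ab] lies in the left subtree of the main step on B_b. If a is before b, it lies in the right subtree of the main step on B_a.

(c) Let ρ(T) be the set of pairs (a,b) such that [ab] lies in no left subtree of a main step. Then ρ(T) ⊆ π(T), and ρ(T) forces K.

*Proof.* Consider a node of the main branch such that all β-steps above it are on formulas B_k, and B_a and B_b are still unsplit. We allow a=b. Its sequent consists of

- disjunctions of one or more of H and the unsplit B_k, and
- subdisjunctions of R_k and literals ¬P_kl(·), where B_k has been split, so that k∉{a,b}.

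The node is therefore v_ab-false.

(a) Take a=b. The node is not a leaf. Its step cannot split H, for both children would be v_bb-false, and both subtrees would contain [bb]. The only other conjunctions in the sequent are unsplit B_k. So the main branch goes on until every B_k is split, with no other β-step in between.

(b) If the step at the node splits B_b, its left child is v_ab-false. If it splits B_a and a≠b, its right child is v_ab-false. Apply Lemma 3.

(c) The inclusion follows from (b). Suppose ρ(T) does not force K. For a≠b, make p_ab true iff (a,b)∈ρ(T). Choose the auxiliary atoms so that K is false, and make all remaining atoms true.

Let μ be the right child of the last main step. Its sequent consists of H, subdisjunctions of the R_k, and literals produced by δ-steps on the main branch. All are false, since a step [ab] on the main branch has (a,b)∈ρ(T). By (∗), the subtree at μ contains a step [ab] with (a,b)∉ρ(T). This contradicts the definition of ρ(T). ∎

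Together with §4.2, this gives:

**Corollary 5.** An order is π(T) for some proof T of M_K iff it forces K.

### 4.4 Changing the Order

**Lemma 6.** Let π≠π′ be orders. Some permutation leads from a proof with order π to a proof with order π′ iff π and π′ are neighbours and π∩π′ forces K. Such a permutation is always of type (P3).

*Proof.* Let a permutation lead from T to T′, with orders π and π′. Consider the list of formulas split on the main branch. (P0) can only add or delete a last entry, and (P1) and (P2) leave the list unchanged. By Lemma 4(a), none of these changes the order.

So the permutation is (P3) at a node of the main branch, and it exchanges two consecutive entries. By Lemma 4(a) and π≠π′, both belong to main steps. Hence π and π′ are neighbours.

The subtrees T₁₁, T₁₂ and T₂₁ lie in left subtrees of main steps both before and after the exchange. The main branch continues into T₂₂ in both proofs. Thus ρ(T)=ρ(T′). By Lemma 4(c), this set forces K and is contained in π∩π′.

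Conversely, let π and π′ differ in the consecutive elements i, j, with i first in π. Let J be the set of indices after both. Follow T_π until B_i is due. Split B_i, then split B_j in both children, and continue as follows.

| New formulas | Continuation |
|---|---|
| L_i, L_j | Break both; the branch closes. |
| L_i, R_j | Open R_j for {i}; attach S(i,J). |
| R_i, L_j | Open R_i for {j}; attach S(j,J). |
| R_i, R_j | Open both for J; treat the indices in J as in T_π. |

Each [ab] occurs once, and every side tree has the literals it needs. The main branch receives ¬p_ab for all (a,b)∈π∩π′, so it can be closed by an idle subtree. This is a proof with order π, and (P3) turns it into one with order π′. ∎

### 4.5 Nothing but the Order Matters

**Lemma 7.** Every proof T of M_K is equivalent to T_π, where π=π(T).

*Proof.* We first adjust the main branch, from the root downwards. We do not use (P3) for this, so the order stays π.

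Lift the α-steps that break M_K by Lemma 2(a). The next step is then the first main step. At the right child of the main step on B_a, lift the α-steps that break R_a, and then the steps [ab] with b∈J_a. These lie in that subtree by Lemma 4(b), so Lemma 2(b) applies.

Any steps left before the next main step are δ-steps. They are idle, because the active steps on the remaining ∀-formulas of the sequent lie in left subtrees, by Lemma 4(b). Move them below the next main step by (P2), and repeat.

In the end, the subtree that remains on the main branch is idle. Lemma 1(c) turns it into the final subtree of T_π.

Now consider the left subtree of the main step on B_b. Its active steps are exactly the [kb] with k∈J_b∪{b}. Lift the α-steps that break L_b, and then [bb]. Next, for each a∈J_b in increasing order, lift a step on B_a by Lemma 2(c). Its hypotheses hold for the following reasons.

- The sequent contains ¬g_a, so it becomes valid when B_a is replaced by L_a.
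- Every sequent in the left subtree of a step on B_a contains g_a, alone or as a disjunct. As a≠b, it is not v_kb-false for any k. By Lemma 3, that left subtree is idle.

After the lifting, adjust the idle left subtree by Lemma 1(c). On the right, lift the α-steps that break R_a and the step [ab], and continue there. When J_b is exhausted, what remains is idle, and Lemma 1(c) completes S(b,J_b). ∎

### 4.6 Every Graph Occurs

Let 𝒢_K be the graph whose vertices are the orders forcing K, with an edge between neighbours π, π′ iff π∩π′ forces K. Corollary 5 and Lemmas 6 and 7 yield a complete description of the proofs.

**Corollary 8.** The orders of proofs of M_K are the vertices of 𝒢_K. The changes of order effected by single permutations are its edges. Two proofs are equivalent iff their orders are connected in 𝒢_K, and the number of permutations needed is at least the distance of their orders.

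**Theorem 9 (Universality).** For n ≥ 3, every subgraph (Π,E) of the permutohedron graph, induced or not, equals 𝒢_K for some test K.

*Proof.* Let ℛ consist of the orders in Π and the sets π∩π′ with {π,π′}∈E. Put

K := (p_12 ∧ p_21) ∨ ⋁_{ρ∈ℛ} ⋀_{(a,b)∈ρ} p_ab.

A subset of an order forces K iff it contains a member of ℛ. For neighbours π and π′, the only orders containing π∩π′ are π and π′. Hence the vertex set of 𝒢_K is Π.

For neighbours τ and τ′, the set τ∩τ′ has one pair fewer than an order. So it contains a member of ℛ iff it equals π∩π′ for some {π,π′}∈E, that is, iff {τ,τ′}∈E. ∎

## 5 Discussion

### 5.1 Precedence Constraints Do Not Suffice

Take n=3 and Π={123, 321}. Each pair of main steps occurs in both relative orders in some proof. No constraint "B_a before B_b" is therefore necessary, and yet four of the six orders fail. Other choices of Π give a sequent with exactly one successful order among n!, or with none.

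### 5.2 δ⁺⁺ instead of δ⁺

Suppose K has the disjunct p_12 ∧ p_21, as in Theorem 9. Let π be any order. Modify T_π by opening each R_a on the main branch for all b≠a. The main branch then closes by this disjunct, and each c_ab is still introduced only from D_ab.

So **every** order gives a δ⁺⁺-proof with O(n³+|K|) steps. The effects above are due to (N) alone.

### 5.3 Another Substitution Does Not Help

Replace the c_ab in M_K by existentially bound variables, and prove the resulting sentence at γ-multiplicity 1. Let the closing substitution assign the terms t_ab.

Apply (∗) at the instantiated matrix, with g_b and P_ab(t_ab) false and all other atoms true. It shows that t_ab is a variable introduced from D_ab. By (N), these variables are distinct. Up to renaming, we are back at M_K. Hence Theorem 9 also describes the proofs of this sentence at γ-multiplicity 1.

## 6 Proof of the Complexity Bounds

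Consider three problems about γ-free sequents, with proofs given explicitly as trees.

- **Sequencing.** Given a δ⁺⁺-proof, does its root have a δ⁺-proof?
- **Exchange.** Given a δ⁺-proof with a δ-step at a node ν, directly followed by a β-step whose principal formula is already present at ν. Is there a δ⁺-proof that agrees with it outside the subtree at ν and has this β-step at ν?
- **Equivalence.** Are two given δ⁺-proofs of the same sequent equivalent?

Exchange is the condition in Wirth's definition of permutability [14, §6.2], asked for one given tree.

### 6.1 Frames

Let the root have size N. Every branch has at most N steps, and by (N) there are at most N active steps. The *skeleton* of a tree consists of its active steps and all steps above them. It has at most N² steps.

A *frame* is a tree satisfying (N) and (V) whose leaves are all valid. Lemma 1 gives three facts:

- Being a frame is in coNP.
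- Every initial part of a proof that includes the skeleton is a frame.
- Every frame can be *completed* to a proof by idle subtrees, and all its completions are equivalent.

### 6.2 Finding an Order

Let n=2k+2. An order *codes* the assignment to the Boolean variables u_0,…,u_k in which u_l is true iff 2l+1 is before 2l+2.

For a propositional formula φ in negation normal form, obtain the test φ* by replacing the literal u_l with p_{2l+1,2l+2} and the literal ¬u_l with p_{2l+2,2l+1}. All other variables w̄ become auxiliary atoms. An order forces φ* iff ∀w̄.φ holds under the assignment it codes.

**Theorem 10.** Sequencing and Exchange are Σ₂ᵖ-complete.

*Proof.* For membership of Sequencing, guess a frame with at most N² steps. For Exchange, guess a frame consisting of the given steps outside the subtree, the β-step at ν, and at most N² further steps below it.

For hardness, we reduce from the truth of ∃u_1…u_k ∀w̄.φ with k ≥ 1, which is Σ₂ᵖ-complete [13].

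*Sequencing.* Take K := (p_12 ∧ p_21) ∨ φ*, with the δ⁺⁺-proof of §5.2. No order contains both (1,2) and (2,1). By Corollary 5, M_K has a δ⁺-proof iff the quantified formula is true.

*Exchange.* Take K := p_12 ∨ φ*. Let T be the standard proof for the order 1,2,…,n, with [12] as the last step opening R_1, and with K closed by p_12. This proof has polynomial size. The step [12] is directly followed by the main step on B_2, and we ask for the exchange of these two.

Suppose a proof T′ as required exists. The left child of its main step on B_2 is v_12-false, so (1,2)∉ρ(T′) by Lemma 3. By Lemma 4(c), ρ(T′) forces φ*, and hence so does π(T′). The quantified formula is therefore true.

Conversely, if it is true, choose an order π that begins with 1,2 and forces φ*. The tree T_π can be taken to agree with T outside the subtree at ν. Move [12] into the left child of the main step on B_2. The only side tree that needs ¬p_12 still has it. The main branch can still be closed, because π∖{(1,2)} forces φ*. ∎

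### 6.3 Getting from One Proof to Another

The *solution graph* of a propositional formula has the satisfying assignments as vertices. Two are adjacent if they differ in exactly one variable. We use the following result [6, §3.3]: given a 3-CNF formula and two of its solutions, it is PSPACE-complete to decide whether they are connected in the solution graph.

**Theorem 11.** Equivalence is PSPACE-complete.

*Proof. Hardness.* Let ψ be a 3-CNF formula over u_1,…,u_k with solutions s and t. Delete any clause containing complementary literals. Let ℓ_l be the literal on u_l that is true under t, and put

φ := ψ ∧ ⋀_{l=1}^{k} (u_0 ∨ ℓ_l),  K := φ* ∧ ⋀_{⌈a/2⌉<⌈b/2⌉} p_ab.

The solution graph of φ is a copy of that of ψ, with u_0=1, together with one further vertex (0,t), adjacent only to (1,t).

An order forces K iff it lists the blocks {1,2}, {3,4}, … in this sequence and codes a solution of φ. Two such orders are neighbours iff their assignments differ in one variable. In that case every clause has a literal true under both assignments, since no clause contains complementary literals. So the intersection of the two orders forces K.

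Thus 𝒢_K is the solution graph of φ. Let T and T′ be the standard proofs for (1,s) and (0,t). As K has no auxiliary atoms, they can be constructed in polynomial time. By Corollary 8, they are equivalent iff s and t are connected.

*Membership.* Form a graph on the frames with at most N²+N+3 steps. Join each frame to its skeleton. Also join two frames related by one replacement (P0)–(P3), where for (P0) the leaf on the left-hand side must be closed. We claim that two proofs are equivalent iff their skeletons are connected in this graph.

Let two proofs differ by one permutation at a node ν. Cut each back to its active steps, the steps displayed in the replacement, and all steps above these or above ν. We obtain two frames within the size bound, related by the same replacement. Each is joined to the skeleton of its proof.

Conversely, it suffices to show that adjacent frames have equivalent completions. A frame and its skeleton have a common completion. For frames related by a replacement, complete the one on the right-hand side of the scheme, leaving closed leaves unexpanded. Attach the same idle subtrees to the corresponding leaves of the other frame. The result is closed by §3.2, or for (P0) by our extra requirement. It satisfies (V) by Lemma 1(b). So these two completions differ by one permutation.

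Vertices have polynomial size, and vertices and edges can be recognized in polynomial space. Connectivity is therefore in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem [11]. ∎

**Theorem 12.** For every m ≥ 1 there is a δ⁺-proof of a γ-free sequent, with O(m³) steps, such that the first two β-steps of its main branch can be put in reverse order by permutations, but not by fewer than 2^m permutations.

*Proof.* We use a doubling construction for solution graphs, as in [6]. Start with one variable and no clause, so that the two solutions have distance 1.

Suppose ψ has solutions s and t at finite distance d. Add variables u and u′, the clause u∨¬u′, and the clauses ¬u∨u′∨ℓ for all literals ℓ true under t. The pair (u,u′) can now pass from 00 to 11 only through 10, and 10 is allowed only together with t. Hence (s,00) and (s,11) have distance 2d+2.

After m rounds we have 2m+1 variables, O(m²) clauses, and two solutions at a finite distance of at least 2^m. Apply the reduction of Theorem 11. Then n=4m+4, and T has O(m³) steps. Its first two main steps are on B_1 and B_2.

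The only vertex of 𝒢_K in which 2 precedes 1 is (0,t). By Corollary 8, a proof with this order is reachable from T, and at least 2^m permutations are needed. ∎

## 7 Conclusion

### 7.1 Can a Matrix Proof Supply the Order?

Not in general, if the target is a δ⁺-proof of the same γ-free sequent. There may be no successful order, and deciding this is Σ₂ᵖ-complete even with the substitution and a δ⁺⁺-proof at hand.

### 7.2 Are There Canonical Forms?

Unless P = PSPACE, no polynomial-time function on δ⁺-proofs takes equal values exactly on equivalent proofs. In particular, no efficiently computable matrix or indexed formula tree represents these proofs canonically modulo (P0)–(P3).

### 7.3 What Remains Open?

Our upper bounds do not cover γ-steps below β-steps, and §5.3 concerns γ-multiplicity 1 only. Also, as in [14], a leaf may be closed by any complementary pair, and the proof of Theorem 11 uses the freedom to change this pair. We have not determined the complexity of equivalence when each leaf carries a fixed connection.
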